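\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ball}{\mathsf{B}}

\title{Any Way You Want It: The Value of Distribution Advice\\ under Adversarial Arrival Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what \emph{distributional advice} is worth in online metric matching when the $N$ requests are sampled from a distribution and an adversary, having seen them, chooses their order. For every metric space, every placement of the servers and every distribution $\A$, the best expected cost of an online algorithm that knows $\A$ equals, up to a universal constant, the expected offline optimum plus an explicit multiscale sum $\Lambda_N(\A)$. A single integral algorithm attains this bound, and no fractional algorithm beats it. If the advice is at Wasserstein distance $\eta$ from the true distribution, the same algorithm pays only an additional $N\eta\operatorname{polylog}N$. As a consequence, the optimal competitive ratio under correct advice is $\Theta(\sqrt{\log N})$ over Euclidean spaces, with no dependence on the dimension, and $O(\log^{2/3}N)$ over all metrics. Without advice, a ratio of $\Omega(\log N)$ is unavoidable.
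\end{abstract}

\section{Introduction}
In \emph{online metric matching}, $N$ servers lie in a metric space and $N$ requests arrive one at a time. Each request must be assigned at once to a free server, and the cost is the total distance. Canonne, Chen and Mestre~\cite{CCM25} proposed helping the algorithm with \emph{distributional advice}: a distribution $\A$, estimated for instance from past data, which predicts where requests will appear but not when. Up to an additive term, their algorithms pay $\opt+O(\beta)\cdot N\,W_1(\A,R)$. Here $R$ is the empirical distribution of the requests, and $\beta$ is the ratio of an advice-free algorithm, currently $O(\log^2N)$~\cite{BBGN14}.

This leaves a basic case open. Suppose the advice is right, in that the requests are drawn from $\A$. Then $R$ still differs from $\A$ by sampling noise. If the servers are also spread according to $\A$, the noise $N\,W_1(\A,R)$ has the same order as $\opt$, so the guarantee becomes $O(\beta)$, which needs no advice. At the other extreme, a constant ratio is now known to be possible when the requests arrive in the order in which they were drawn~\cite{FMV26,FK26,YY26b}. Those algorithms rely on the order being uniformly random. Yet demand that is predictable over a day need not be stationary within the day.

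We study the model in between. The request set is sampled, and its order is adversarial. We ask how much correct advice helps in this model, and how much of the benefit survives when the advice is slightly wrong.

\subsection{Our Results}
Let $\rho(x,p)$ be the radius at which the ball around $x$ first has $\A$-mass greater than $p$. Define
\[
\Lambda_N(\A)=\sum_p\sqrt{N/p}\;\,\E_{x\sim\A}[\rho(x,p)],
\]
where $p$ runs over a geometric sequence from $1/2$ down to about $1/N$ (Definition~\ref{def:lambda}). Our main result is that this sum determines the optimal online cost of every instance.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]
For every metric space, server set and distribution $\A$, the least expected cost achievable online, with correct advice and adversarial order, is $\Theta\big(\E[\opt]+\Lambda_N(\A)\big)$. The constants are universal. The upper bound is integral, and the lower bound holds for randomized fractional algorithms.
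\end{theorem}

For example, for the uniform distribution on a fine grid in $[0,1]^k$, the sum has order $\sqrt N$, $\sqrt N\log N$ and $N^{1-1/k}$ for $k=1$, $k=2$ and fixed $k\ge3$ respectively. These are $N$ times the convergence rates of~\cite{FG15} used in~\cite{CCM25}. In the plane that rate overestimates the offline cost, which is $\Theta(\sqrt{N\log N})$~\cite{AKT84}. It turns out to be the true \emph{online} cost. Comparing $\Lambda_N$ with the offline cost in general gives the competitive ratio.

\begin{theorem}[Informal, see Corollary~\ref{cor:ratio}]
With correct advice and adversarial order, the competitive ratio is $O(\log^{2/3}N)$ in every metric space, and $O(\sqrt{\log N})$ in Euclidean spaces of any dimension. It is $\Omega(\sqrt{\log N})$ already for uniform requests in the square.
\end{theorem}

To our knowledge, the best previous bounds in this model were the worst-case ones, $O(\log^2N)$ in general and $O(\log N)$ in fixed dimension~\cite{BBGN14,GL12}, and no super-constant lower bound was known. Finally, our algorithm tolerates errors in the advice.

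\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:noadvice}]
If the requests are drawn from $\D$ and the advice is $\A$, the algorithm has expected cost at most $\E[\opt]+O(\Lambda_N(\A))+N\,W_1(\A,\D)\log^{O(1)}N$. The last factor cannot be made $o(\log N)$. Without advice, every algorithm has ratio $\Omega(\log N)$, even in Euclidean spaces.
\end{theorem}

The error here is the distance between two \emph{distributions}. Only misspecification is charged at the polylogarithmic rate, while sampling noise is charged at the optimal rate for the instance.

\subsection{Our Techniques}
\paragraph{The algorithm.} We build a random hierarchy of clusters with three properties. The sampling noise in it costs $O(\Lambda_N)$. Online matching in it loses only a constant factor. It stretches distances by a polylogarithmic factor. Standard tree embeddings have only the third property, because in high-dimensional regions they shatter small clusters and so amplify the noise. We make such damaging cuts only where the mass of balls has been growing quickly for many scales, and there the noise is cheap. We also postpone the merging of light clusters, which keeps all covering numbers small at constant cost.

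\paragraph{The lower bound.} The adversary holds back one batch of requests per scale. In each ball, a hidden random sign decides whether slightly more or slightly fewer requests are held back. The bias is one standard deviation, up to a small constant, so the algorithm cannot read the sign from what it has seen. It therefore pays for each scale when that scale's batch is released. The request set itself remains exactly i.i.d.

\paragraph{The competitive ratio.} We bound the offline cost from below by a random Lipschitz function made of bumps at all scales, in the spirit of~\cite{AKT84}. In Euclidean space the gradients of the bumps cancel. In general metrics there may be too many directions for this, and we first smooth blocks of scales separately.

\subsection{Other Related Work}
For worst-case inputs, the optimal deterministic ratio is $2N-1$~\cite{KP93,KMV94}. The randomized ratio lies between $\Omega(\log N)$~\cite{MNP06} and $O(\log^2N)$~\cite{BBGN14}, and is $\Theta(\sqrt{\log N})$ on the line~\cite{PS23,Line26}. For a worst-case request set in random order it is $\Theta(\log N)$~\cite{Rag16}. The i.i.d.\ model was introduced in~\cite{GGPW19}, and constant ratios are known even for unknown distributions~\cite{FMV26,FK26,Har26,YY26b}. Table~\ref{tab} places our results among these. Other forms of prediction are studied in~\cite{ACE23,YY26a,Ali26}.

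\begin{table}[h]
\centering
\begin{tabular}{c||c|c}
 & Random order & Adversarial order\\\hline
Correct advice & $\Theta(1)$ & $\Theta(\sqrt{\log N})$ Euclidean, $O(\log^{2/3}N)$ general (this work)\\\hline
No advice & $\Theta(1)$ & $\Omega(\log N)$ (Appendix~\ref{app}), $O(\log^2N)$ \cite{BBGN14}\\\hline
\end{tabular}
\caption{Competitive ratios when the request set is drawn i.i.d.}\label{tab}
\end{table}

The closest precursors of our upper bound are due to Kanoria~\cite{Kan25} and Li, Vitercik and Yang~\cite{LVY26}. They analyze hierarchical algorithms directly on the dyadic tree of $[0,1]^k$, for uniform or smooth distributions. Multiscale upper bounds on the \emph{offline} cost go back to Dudley~\cite{Dud69}; see also~\cite{FG15,WB19}. Boedihardjo~\cite{Boe25} characterized that cost up to polylogarithmic factors through quantization errors.

We use several known tools. These are virtual servers~\cite{CCM25,YY26a}, the reassignment framework of~\cite{BBGN14} (refined for bounded-degree trees in~\cite{GRV26}), perturbed leaders~\cite{KV05}, the centers of Mettu and Plaxton~\cite{MP03}, ball carving~\cite{Bar96}, and a random retraction in the style of~\cite{JLS86}. Our lower bound combines Assouad's hidden signs~\cite{Yu97} with a round-by-round structure like that of~\cite{PS23}.

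\section{Preliminaries}
We write $a\lesssim b$ for $a=O(b)$ with a universal constant, and assume that $N$ exceeds a suitable constant. The metric space $(X,d)$ is finite, and no bound depends on its size. We write $\ball(x,r)$ for the closed ball, and $W_1(\mu,\nu)$ for the least value of $\E\,d(x,y)$ over couplings of $\mu$ and $\nu$.

\paragraph{The Model.} The algorithm is given a multiset $S$ of $N$ servers and the advice $\A$. The requests $R=(r_1,\dots,r_N)$ are drawn independently from a distribution $\D$. An \emph{ordering rule} sees $R$ and chooses the arrival order, possibly at random. It does not see the algorithm's random bits. An integral algorithm assigns each request to a free server. A fractional algorithm may split each request among servers of capacity one. The offline optimum is $\opt(R,S)$, and the competitive ratio is $\E[\cost]/\E[\opt(R,S)]$. The advice is \emph{correct} if $\A=\D$.

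\paragraph{The Multiscale Sum.}
\begin{definition}\label{def:lambda}
For $i\ge0$ let $p_i=16^{-i}/2$ and $\sigma_i=\sqrt{Np_i}$. Let $L$ be the least $i$ with $\sigma_i\le1$. Put
\[
\rho_i(x)=\min\{r:\A(\ball(x,r))>p_i\},\qquad a_i=\frac{N\,\E_{\A}[\rho_i]}{\sigma_i},\qquad \Lambda=\Lambda_N(\A)=\sum_{i=0}^La_i .
\]
\end{definition}
Thus $L=\Theta(\log N)$, $\sigma_{i+1}=\sigma_i/4$ and $\sigma_L>1/4$. Each $\rho_i$ is $1$-Lipschitz, $\rho_{i+1}\le\rho_i$, and the open ball of radius $\rho_i(x)$ around $x$ has mass at most $p_i$. Two sets of mass greater than $1/2$ intersect, so $d(x,y)\le\rho_0(x)+\rho_0(y)$.

Let $W_N=\E[\opt(R,R')]$ for independent $N$-samples $R,R'$ from $\A$. By the triangle inequality, $W_N\le2\,\E[\opt(R,S)]$ for every $S$.

\section{Online Integral Metric Matching}
\begin{theorem}\label{thm:upper}
There is a randomized integral algorithm such that, for all $S,\A,\D$ and every ordering rule,
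\[
\E[\cost]\le\E[\opt(R,S)]+O(\Lambda_N(\A))+N\,W_1(\A,\D)\log^{O(1)}N .
\]
\end{theorem}

\subsection{Quantizing the Advice}
\begin{lemma}\label{lem:centers}
For each $i$ there is a set $V_i\subseteq X$ such that:
(a) $d(x,V_i)\le4\rho_i(x)$ for all $x$;
(b) $d(y,z)>4\max\{\rho_i(y),\rho_i(z)\}$ for distinct $y,z\in V_i$;
(c) $\rho_i(y)\le\frac43\rho_i(x)$ whenever $y\in V_i$ and $x\in\ball(y,\rho_i(y))$.
In particular the balls $\ball(y,\rho_i(y))$, $y\in V_i$, are disjoint, and $|V_i|<1/p_i$.
\end{lemma}
\begin{proof}
Scan $X$ by increasing $\rho_i$, and keep $x$ if it is farther than $4\rho_i(x)$ from all points kept so far. This gives (b). It also gives each $x$ a kept point $z$ with $d(x,z)\le4\rho_i(x)$ and $\rho_i(z)\le\rho_i(x)$, hence (a). In (c), we are done if $z=y$. Otherwise $4\rho_i(y)<d(y,z)\le\rho_i(y)+4\rho_i(x)$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $V=V_L$, so that $|V|\le16N$. There is a randomized map $\pi:X\to V$ with $d(x,\pi(x))\le2d(x,V)$, such that the laws of $\pi(x)$ and $\pi(y)$ are at Wasserstein distance $O(L)\,d(x,y)$. The law $\mu$ of $\pi(x)$ for $x\sim\A$ satisfies $\mu(v)>p_L$ for all $v\in V$, and $\Lambda_N(\mu)\lesssim\Lambda_N(\A)$.
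\end{lemma}
\begin{proof}
Let $\pi$ fix $V$. For $x\notin V$ put $u_c(x)=(2-d(x,c)/d(x,V))_+$, and choose $c\in V$ with probability proportional to $u_c(x)^q$, where $q=\lceil\ln16N\rceil$. The bound on $d(x,\pi(x))$ is immediate. It also proves the Wasserstein bound when $d(x,y)\ge d(x,V)/2$.

Otherwise, $\|u(x)-u(y)\|_q\le e\|u(x)-u(y)\|_\infty\lesssim d(x,y)/d(x,V)$, and both vectors have $\ell_q$-norm at least $1$. By H\"older's inequality, taking coordinatewise $q$th powers is $2q$-Lipschitz from nonnegative unit vectors of $\ell_q$ to $\ell_1$. So the two laws have total variation distance $O(q)\,d(x,y)/d(x,V)$. Both are supported within $O(d(x,V))$ of $x$, which gives the bound.

By Lemma~\ref{lem:centers}(b), $\pi$ maps all of $\ball(v,\rho_L(v))$ to $v$, so $\mu(v)>p_L$. It maps $\ball(v,r)$ into $\ball(v,3r)$, so the radii of $\mu$ at $v$ are at most $3\rho_i(v)$. Finally, $\rho_i(\pi(x))\le\rho_i(x)+8\rho_L(x)\le9\rho_i(x)$ for $i\le L$.
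\end{proof}

If $|V|=1$, matching inside $V$ is free. Otherwise, rescale so that $V$ has diameter $N^3$. One endpoint of a diameter then has $\mu$-radius $\rho_0\ge N^3/2$ and mass greater than $p_L$, so
\begin{equation}\label{eq:floor}
\Lambda_N(\mu)\gtrsim N^2 .
\end{equation}
Let $\Delta_j=16^j$. A \emph{hierarchy} is a sequence of increasingly coarse partitions of $V$ which starts with the singletons and ends with $\{V\}$. For a hierarchy $\Pi$ and a signed measure $\nu$ of total mass zero, put $\|\nu\|_\Pi=\sum_{j\ge0}\Delta_j\sum_{C\in\Pi_j}|\nu(C)|$. The next lemma is proved in Section~\ref{sec:hier}.

\begin{lemma}\label{lem:hier}
There are random hierarchies $\T$ and $\Pi$ with the following properties.
\begin{enumerate}
\item[(a)] $\Pi_j$ refines $\T_j$, and the cells of $\T_j$ have diameter at most $5\Delta_j$. For $1\le k\le j$, each cell of $\Pi_j$ meets at most $2^{2^{k+1}}$ cells of $\T_{j-k}$.
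\item[(b)] If $\nu$ is the difference of the counting measures of two independent $N$-samples from $\mu$, drawn independently of $\Pi$, then $\E\|\nu\|_\Pi\lesssim\Lambda_N(\mu)$.
\item[(c)] For $u,v\in V$ we have $\E\|\mathbf 1_u-\mathbf 1_v\|_\Pi\le(1+d(u,v))\log^{O(1)}N$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm for Integral Matching}
Offline, the algorithm draws $\T$, $\Pi$ and an $N$-sample $P$ from $\A$, and matches $P$ optimally to $S$. It places a \emph{virtual server} at $\pi(p)$ for each $p\in P$. Online, it moves each request $r$ to $\pi(r)$, chooses a free virtual server as described below, and uses the real server paired with it.

For each request and each level $j$, we rank the points of the request's $\Pi_j$-cell. For $1\le k\le j$, give each cell of $\T_{j-k}$ an independent standard Gumbel variable, centered to have mean zero. The \emph{score} of a point is $\sum_k4^{-k}\gamma_k$, where $\gamma_k$ is the variable of its $\T_{j-k}$-cell. These variables are drawn independently for each pair of a request and a level. Ties between co-located servers are broken in a fixed order.

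After $t$ arrivals, we compute a tentative matching $M_t$ from scratch. Go through the levels $j=0,1,\dots$ and, within each level, through the requests in arrival order. A request that is still unmatched takes the highest-scoring unused virtual server in its $\Pi_j$-cell, if there is one. We show below that $M_t$ uses all the servers of $M_{t-1}$ and exactly one more. That server is assigned to the $t$th request.

\subsection{Analysis of Algorithm}
\begin{lemma}\label{lem:leader}
Let $U_1\supseteq\dots\supseteq U_T$ be fixed nonempty subsets of a cell of $\Pi_j$, and let $z_t$ be the highest-scoring point of $U_t$. Then $\E\sum_td(z_t,z_{t+1})\lesssim\Delta_j$.
\end{lemma}
\begin{proof}
Let $m_t$ be the expected highest score in $U_t$. The maximum of $n$ centered Gumbel variables has mean $\ln n$. So $m_1\le\sum_k4^{-k}2^{k+1}=O(1)$ by Lemma~\ref{lem:hier}(a), while $m_T\ge0$.

Fix $k$, and condition on all variables except those of $\T_{j-k}$. For $C\in\T_{j-k}$, let $w_C(t)=\exp(4^ko_C(t))$, where $o_C(t)$ is the largest contribution of the conditioned variables to the score of a point in $C\cap U_t$. Set $w_C(t)=0$ if there is no such point, and let $w(t)=\sum_Cw_C(t)$. The weights are nonincreasing in $t$.

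The cell containing $z_t$ minimizes $e_C/w_C(t)$, for independent standard exponentials $e_C$. Cell $C$ wins at both times $t$ and $t+1$ if $e_C/w_C(t+1)<e_{C'}/w_{C'}(t)$ for all $C'\ne C$. This has probability at least $w_C(t+1)/w(t)$. So the winner changes with probability at most $1-w(t+1)/w(t)\le\ln w(t)-\ln w(t+1)$. The conditional mean of the highest score is $4^{-k}\ln w(t)$. Hence the $\T_{j-k}$-cell of $z_t$ changes at most $4^k(m_1-m_T)\lesssim4^k$ times in expectation.

A move that changes the $\T_{j-k}$-cell but not the $\T_{j-k+1}$-cell has length at most $5\Delta_{j-k+1}$. The claim follows by summing $4^k\Delta_{j-k+1}$ over $k$.
\end{proof}

\begin{lemma}\label{lem:online}
Fix the hierarchies, the virtual servers and the sequence of moved requests. Let $\nu$ be the counting measure of the requests minus that of the servers. The procedure is well defined, and its expected cost inside $V$ is $O(\|\nu\|_\Pi)$.
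\end{lemma}
\begin{proof}
Run the computations of $M_t$ and $M_{t+1}$ side by side. We claim that at every step, the second run has used a superset of the servers and has a superset of the unmatched requests. Indeed, if a request takes a server in the first run, then in the second run that server is either already used or still its favorite. If the request finds no server in the first run, it finds none in the second. All other steps preserve both inclusions trivially.

So $M_{t+1}$ uses exactly one new server. An alternating path joins request $t+1$ to it. By the triangle inequality, the total cost is therefore at most the total distance traveled by the requests as they move to their successive tentative servers.

Fix a request and a level $j\ge1$. By the claim, once the request is still unmatched on reaching level $j$, this remains so in all later runs, and the set of servers available to it at that step only shrinks. Both depend only on earlier steps, so they are independent of its level-$j$ scores. Its first move at level $j$ has length at most $5\Delta_j$. Its later moves at that level cost $O(\Delta_j)$ in expectation, by Lemma~\ref{lem:leader}.

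Moves at level $0$ are free. After level $j-1$, all matches lie inside cells of $\Pi_{j-1}$, and no such cell has both an unmatched request and an unused server. So exactly $\sum_{C\in\Pi_{j-1}}\nu(C)_+$ requests reach level $j$ in the final run. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta=W_1(\A,\D)$. The offline matching costs $\E[\opt(P,S)]\le\E[\opt(R,S)]+N\eta$. Moving $P$ and $R$ into $V$ costs $O(a_L+N\eta)$, by Lemmas~\ref{lem:centers}(a) and~\ref{lem:proj}.

By Lemma~\ref{lem:proj}, we can couple the moved requests with an $N$-sample from $\mu$, independently of $P$ and $\Pi$, at expected total distance $O(LN\eta)$. The measure $\nu$ does not depend on the order. So Lemma~\ref{lem:hier}(b,c) gives
\[
\E\|\nu\|_\Pi\lesssim\Lambda_N(\mu)+(N+LN\eta)\log^{O(1)}N .
\]
Lemma~\ref{lem:online}, the bound~\eqref{eq:floor} and Lemma~\ref{lem:proj} finish the proof.
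\end{proof}

At the loss of a constant factor, the switching technique of~\cite{ACE23,YY26a} combines this algorithm with that of~\cite{BBGN14}. The result is in addition $O(\log^2N)$-competitive on arbitrary inputs.

\subsection{Constructing the Hierarchy}\label{sec:hier}
We prove Lemma~\ref{lem:hier}. In this subsection $\rho_i$, $V_i$ and $\Lambda$ refer to $(V,\mu)$. Thus $\rho_L\equiv0$, $V_L=V$, and $V_0$ is a single point $o$. Put $b(v)=\sum_{i\le L}\rho_i(v)/\sigma_i$, so that $N\,\E_\mu[b]=\Lambda$.

\paragraph{Step 1: Clusters at one scale.}
Form a tree on the pairs $(y,i)$ with $y\in V_i$. The parent of $(y,i)$ is a nearest point of $V_{i-1}$, and the edge to it has length $e(y,i)=d(y,V_{i-1})$. By Lemma~\ref{lem:centers}, $e(y,i)\le4\rho_{i-1}(y)\le12\rho_{i-1}(x)$ for every $x\in\ball(y,\rho_i(y))$. These balls are disjoint and have mass greater than $p_i$, so
\begin{equation}\label{eq:edges}
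\sum_{i\ge1}\sum_{y\in V_i}\sigma_i\,e(y,i)\lesssim\Lambda .
\end{equation}
Let $\delta_i(v)$ be the length of the path from $(v,L)$ up to level $i$. Then $\delta_{i-1}(v)\le2\delta_i(v)+4\rho_{i-1}(v)$, whence
\begin{equation}\label{eq:paths}
\delta_i(v)\le4\sum_{k=i}^{L}2^{k-i}\rho_k(v)\qquad\text{and}\qquad\sum_{i\ge1}\frac{\delta_{i-1}(v)}{\sigma_i}\lesssim b(v).
\end{equation}

Given $r>0$, let $i$ be the largest index with $\delta_{i-1}(v)>r$, and put $\kappa(v,r)=1/\sigma_i$. If there is no such index, put $\kappa(v,r)=0$. Assign $v$ to its ancestor at level $i-k$, for the least $k\ge0$ such that the edge above this ancestor is longer than $2^{-k}r$. If $i$ or $k$ does not exist, assign $v$ to the root. Each point is within $3r$ of the node it is assigned to. We call the resulting classes the \emph{$r$-clusters}.

Give the node $(y,l)$ the weight $\omega=\sigma_l\min\{1,e(y,l)/r\}^{3/2}$, and let $\Omega(r)$ be the total weight of the non-root nodes. If $v$ is assigned to this node, then $\omega\ge4^k\sigma_i2^{-3k/2}\ge\sigma_i$. Using $\sqrt m\le\omega/t+tm/\omega$, we get for all $U\subseteq V$ and $t>0$
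\begin{equation}\label{eq:amgm}
\sum_{\text{non-root $r$-clusters }C}\sqrt{N\mu(C\cap U)}\le\frac{\Omega(r)}t+tN\sum_{v\in U}\mu(v)\kappa(v,r).
\end{equation}
When $r$ runs over a geometric sequence of ratio $16$, the bounds~\eqref{eq:edges} and~\eqref{eq:paths} give
\begin{equation}\label{eq:sumr}
\sum_rr\,\Omega(r)\lesssim\Lambda\qquad\text{and}\qquad\sum_rr\,\kappa(v,r)\lesssim b(v).
\end{equation}

\paragraph{Step 2: Flat and deep points.}
For an integer $j$, call $v$ \emph{$j$-flat} if $\mu(\ball(v,8\Delta_j))\le2^{10}\mu(\ball(v,8\Delta_{j-1}))$. Let $h=\Theta(\log L)$ be an even integer, with a sufficiently large implied constant. Call $v$ \emph{$j$-deep} if it is flat at no scale in $(j-h/2,j]$. We claim that
\begin{equation}\label{eq:deep}
r\,\kappa(v,r)\lesssim b(v)/L^5\qquad\text{if $v$ is $j$-deep and }r=\Delta_j/(6L^2).
\end{equation}
Put $f(s)=s/\sqrt{N\mu(\ball(v,s))}$. If $s<\rho_0(v)$, choose $k$ with $p_{k+1}<\mu(\ball(v,s))\le p_k$. Then $s<\rho_k(v)$, so $f(s)\le4b(v)$.

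Now let $\kappa(v,r)=1/\sigma_i$. By~\eqref{eq:paths}, some $u\ge0$ satisfies $\rho_{i-1+u}(v)>s$, where $s=3^{-u}r/12$. Therefore
\[
r\kappa(v,r)=48(3/4)^us/\sigma_{i-1+u}\le48(3/4)^uf(s).
\]
If $u\ge13\log_2L$, this proves~\eqref{eq:deep}. Otherwise $s\ge\Delta_j/L^{O(1)}$. Let $l$ be the largest integer with $8\Delta_l\le s$, so that $f(s)\le16f(8\Delta_l)$. At a scale $l'$ that is not flat, $f(8\Delta_{l'})\le f(8\Delta_{l'-1})/2$. By the choice of $h$, we can descend $\lceil5\log_2L\rceil$ such scales from $l$. This gives $f(s)\lesssim b(v)/L^5$, as claimed.

\paragraph{Step 3: Random cuts.}
Let $j_{\max}=O(L)$ be the least $j$ with $\Delta_j\ge N^3$. All random choices below are independent.

For $1\le j\le j_{\max}$, list $o$, followed by a maximal set of $j$-flat points at mutual distances greater than $\Delta_j$. Draw $\theta_j$ uniformly from $[1,2]$. Let $\lambda_j(v)$ be the first listed point within $\theta_j\Delta_j$ of $v$, or $\bot$ if there is none. Every $j$-flat point gets a label other than $\bot$.

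Consider a set $C$ of diameter $\delta\le\Delta_j$. At most $2^{10}$ flat centers can reach it. Indeed, their balls of radius $\Delta_j/2$ are disjoint, and all lie within $8\Delta_j$ of the center whose ball is lightest. Each center's ball splits $C$ with probability at most $\delta/\Delta_j$. So $\lambda_j$ takes $1+O(\delta/\Delta_j)$ values on $C$ in expectation.

For each positive multiple $J\le j_{\max}$ of $h$, define labels $\beta_J$ as follows. Each $c\in V$ in turn draws an exponential radius of mean $\Delta_J/(10\ln N)$, and labels all unlabeled points within that radius. By memorylessness, a ball that meets $C$ contains it with probability at least $\exp(-10\delta\ln N/\Delta_J)$. So $\beta_J$ takes at most $\exp(O(L\delta/\Delta_J))$ values on $C$ in expectation. Except with probability $O(N^{-8})$, every radius is at most its $\Delta_J$.

Set $\lambda'_J(v)=\beta_J(v)$ if $\lambda_j(v)=\bot$ for all $j\in(J-h,J]$, and $\lambda'_J(v)=\bot$ otherwise. Let $Q_j$ partition $V$ by the values of all $\lambda_l$ and $\lambda'_J$ with $l,J\ge j$. Note that $Q_j$ refines $Q_{j+1}$, and that $\ball(o,\Delta_j)$ lies in a single cell of $Q_j$.

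We claim that $C$ meets $O(1)$ cells of $Q_j$ in expectation, in each of two cases:
\begin{enumerate}
\item[(i)] $C$ has diameter at most $\Delta_j/L^2$;
\item[(ii)] $C$ has diameter at most $\Delta_j$ and contains no $j$-deep point.
\end{enumerate}
For all $J\ge j$ except possibly the smallest, the labels $\lambda_l$ with $l\ge j$ determine whether $\lambda'_J=\bot$. So the number of cells is at most twice the product of the numbers of values that the $\lambda_l$ and $\beta_J$ take on $C$. In case (i), independence bounds the expectation by a constant. In case (ii), $\lambda'_J=\bot$ on all of $C$ when $j\le J\le j+h/2$, so those $\beta_J$ can be omitted. The remaining ones have $\Delta_J\ge L\Delta_j$, and the same bound holds.

\paragraph{Step 4: The hierarchy $\T$.}
Let $\sd(C)=\sqrt{N\mu(C)(1-\mu(C))}$, and let $\sd(\mathcal P)=\sum_{C\in\mathcal P}\sd(C)$ for a partition $\mathcal P$. As a function of $\mu(C)$, the quantity $\sd(C)$ is concave and subadditive. It is also invariant under complementation.

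For $1\le j\le j_{\max}$, partition the $j$-deep points by the $\Delta_j/(6L^2)$-clusters, and the other points by the $\Delta_j/6$-clusters. Merge the two root clusters, and refine everything by $Q_j$. Finally, merge back every cell of $Q_j$ whose diameter is at most $4\Delta_j$. Call the result $\mathcal K_j$.

The root cluster is not cut by $Q_j$, and its $\sd$ is at most the sum of the others. By Step~3 and the Cauchy--Schwarz inequality, the pieces of any other cluster $C$ contribute $O(\sqrt{N\mu(C)})$ in expectation. Merging only decreases $\sd$. Apply~\eqref{eq:amgm} with $t=L^2$ to the deep points and with $t=1$ to the rest. Then~\eqref{eq:sumr} and~\eqref{eq:deep} give
\[
\E\sum_{j=1}^{j_{\max}}\Delta_j\sd(\mathcal K_j)\lesssim\Lambda+j_{\max}\,L^4\cdot\Lambda/L^5\lesssim\Lambda .
\]

Let $\T_0$ be the partition into singletons. To form $\T_j$, group each cell of $\T_{j-1}$ under the heaviest set of $\mathcal K_j$ that it meets, breaking ties in a fixed order. By induction, $\T_j$ refines $Q_j$, and its cells have diameter at most $4\Delta_j+10\Delta_{j-1}\le5\Delta_j$. Each cell of $Q_j$ of diameter at most $4\Delta_j$ is a cell of $\T_j$. In particular $\T_{j_{\max}}=\{V\}$, and we keep this partition for larger $j$.

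For every $k$, the groups of the $k$ heaviest sets of $\mathcal K_j$ cover those sets. So the masses of $\T_j$ majorize those of $\mathcal K_j$, and concavity gives $\sd(\T_j)\le\sd(\mathcal K_j)$. Also $\sd(\T_0)\le4N$. With~\eqref{eq:floor}, we obtain
\begin{equation}\label{eq:T}
\E\sum_{j\ge0}\Delta_j\sd(\T_j)\lesssim\Lambda .
\end{equation}

Now fix $u,v\in V$. Let $j^*$ be the largest scale at which $\lambda_j$ or $\beta_j$ separates them, or $0$ if there is none. By Step~3, each scale $j$ separates them with probability $O(L\,d(u,v)/\Delta_j)$. Hence $\E\Delta_{j^*}\lesssim1+L^2d(u,v)$.

The two points share a cell of $Q_j$ for all $j\ge j^*+h$. Take a multiple $J$ of $h$ in $[j^*+2h,j^*+3h)$. If $J\le j_{\max}$, then either $\lambda_j(u)\ne\bot$ for some $j\in(J-h,J]$, or $\lambda'_J(u)\ne\bot$. Outside the event of probability $O(N^{-8})$, their common cell at that scale therefore has diameter at most four times the scale. So they share a cell of $\T_J$, which is also true if $J>j_{\max}$. If $j(u,v)$ denotes the first level of $\T$ at which they merge, we conclude that
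\begin{equation}\label{eq:stretch}
\E\Delta_{j(u,v)}\le(1+d(u,v))\log^{O(1)}N .
\end{equation}

\paragraph{Step 5: The hierarchy $\Pi$.}
Within each cell of $\T_{j+1}$, rank the $\T_j$-cells $0,1,2,\dots$ by decreasing mass. Let $K_t=2^{2^t}$. For $J>j$, a \emph{$J$-block} is the union of the $\T_j$-cells within one cell of $\T_{j+1}$ whose ranks $\iota$ have a common value $\lfloor\iota/K_{J-j}\rfloor\ge1$. The $J$-blocks, over all $j<J$, form a laminar family $\mathcal F_J$ together with the cells of $\T_J$. Let $\Pi_J$ group the points by the smallest member of $\mathcal F_J$ that contains them. Since $K_t$ divides $K_{t+1}$, points grouped together at level $J$ stay together at level $J+1$.

The points of a cell of $\Pi_J$ have at most $K_t$ different ranks at level $J-t$. So the cell meets at most $K_1\cdots K_k\le2^{2^{k+1}}$ cells of $\T_{J-k}$. This proves (a).

Let $t_0=O(\log L)$ satisfy $K_{t_0}\ge16N$. Points in one cell of $\T_j$ lie in one cell of $\Pi_{j+t_0}$. So~\eqref{eq:stretch} proves (c).

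For (b), each cell of $\Pi_J$ is a member of $\mathcal F_J$ with its maximal proper submembers removed. Hence $\sum_{C\in\Pi_J}|\nu(C)|\le2\sum_{F\in\mathcal F_J}|\nu(F)|$, and $\E|\nu(F)|\le\sqrt2\sd(F)$ for each fixed $F$. Consider a block made from cells of $\T_{J-t}$. Its mass is at most $K_tm$, where $m$ is the least mass among the preceding $K_t$ ranks. At least $K_t-1$ of those preceding cells have mass in $[m,1/2]$. So these blocks have total $\sd$ at most $O(K_t^{-1/2})\sd(\T_{J-t})$. Since $\sum_t16^tK_t^{-1/2}$ converges, (b) follows from~\eqref{eq:T}. \qed

\section{Hardness Results for Randomized Fractional Algorithms}
\begin{theorem}\label{thm:lower}
For all $S$ and $\A=\D$, there is an ordering rule under which every randomized fractional algorithm has $\E[\cost]\gtrsim\E[\opt(R,S)]+\Lambda_N(\A)$.
\end{theorem}

\subsection{A Family of Balls}\label{sec:balls}
For $i\le L$, call $x$ \emph{$i$-good} if $\rho_i(x)>16\rho_{i+3}(x)$. Associate with it the open ball $B$ of center $x_B=x$ and radius $r_B=\rho_i(x)/8$. Let $\mathcal B_i$ be a maximal family of such balls with $d(x_B,x_{B'})\ge r_B+r_{B'}$ for $B\ne B'$. Its members are disjoint and have mass at most $p_i$. The \emph{core} $\ball(x_B,r_B/2)$ has mass at least $p_{i+3}=2^{-12}p_i$. We need two geometric facts:
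\begin{align}
r_B&\le\rho_i(y)/7&&\text{if }y\in B\in\mathcal B_i,\label{eq:rad}\\
r_{B'}&\le r_B/4&&\text{if }B\in\mathcal B_i\text{ meets }B'\in\mathcal B_{i'}\text{ and }i'\ge i+3.\label{eq:decay}
\end{align}
The first holds because $\rho_i$ is $1$-Lipschitz. The second holds because $8r_{B'}\le\rho_{i+3}(x_B)+r_B+r_{B'}\le\frac32r_B+r_{B'}$.

Define the bump
\[
\psi_B(y)=r_B\big(1-d(y,x_B)^2/r_B^2\big)_+^2 .
\]
It is $2$-Lipschitz, is at most $r_B$, and is at least $r_B/2$ on the core. It vanishes outside $B$, that is, on mass at least $1/2$. Therefore $\Var_\A(\psi_B)\ge2^{-15}p_ir_B^2$. Put $\Gamma_i=\sum_{B\in\mathcal B_i}\sigma_ir_B$ and $\Gamma=\sum_{i\le L}\Gamma_i$.

\begin{lemma}\label{lem:gamma}
We have $\Lambda\lesssim\Gamma+a_L$. Moreover, $a_i\lesssim W_N$ and $\Gamma_i\lesssim W_N$ for all $i\le L$.
\end{lemma}
\begin{proof}
By maximality, each $i$-good point $y$ has a center $x$ with $d(x,y)<(\rho_i(x)+\rho_i(y))/8$. This implies $d(x,y)<\frac27\rho_i(x)$ and $\rho_i(y)\le2\rho_i(x)$. The points within that distance of $x$ have mass at most $p_i$, so the good points contribute at most $16\Gamma_i$ to $a_i$. The other points contribute at most $a_{i+3}/4$. Thus
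\[
a_i\le16\Gamma_i+a_{i+3}/4 .
\]
Summing over $i$, and using $a_{L+k}\le4^ka_L$, gives the first claim.

A request $r$ has no point of $R'$ closer than $\rho_L(r)$ with probability at least $(1-p_L)^N\ge1/4$. So $a_L\le16W_N$.

For $B\in\mathcal B_i$, let $Y_B=\sum_k(\psi_B(r_k)-\psi_B(r'_k))$. Its variance $v$ satisfies $v\gtrsim\sigma_i^2r_B^2\gtrsim r_B^2$, and its fourth moment is at most $3v^2+r_B^2v\lesssim v^2$. Hence $\E|Y_B|\gtrsim\sigma_ir_B$. The function $\sum_B\operatorname{sign}(Y_B)\psi_B$ is $4$-Lipschitz, so $\sum_B|Y_B|\le4\opt(R,R')$. This gives $\Gamma_i\lesssim W_N$. The displayed recursion then bounds $\max_{i\le L}a_i$.
\end{proof}

\subsection{The Ordering Rule}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g\ge3$ be a constant, to be fixed later. Let $I$ be a residue class modulo $g$ in $\{0,\dots,L\}$. For $i\in I$ put $\varepsilon_i=c/\sigma_i$ with $c=1/32$, so that $\sum_i\varepsilon_i\le1/6$. For $B\in\mathcal B_i$, draw an independent uniform sign $\xi_B$, and let $\phi_B=(\psi_B-\E_\A\psi_B)/r_B$. Then $\sum_{B\in\mathcal B_i}|\phi_B|\le2$ and $\E_\A\phi_B^2\le p_i$.

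Independently for each request $r_k$, choose a label $\ell_k$. It equals $i\in I$ with probability
\[
\varepsilon_i\Big(1+\frac12\sum_{B\in\mathcal B_i}\xi_B\phi_B(r_k)\Big),
\]
and equals $\infty$ with the remaining probability, which is at least $2/3$. Release the requests by decreasing label, breaking ties by index. Note that $\Pr[\ell_k=i\mid\xi]=\varepsilon_i$ for every $\xi$.

\paragraph{The signs stay hidden.}
Fix $i\in I$ and $B\in\mathcal B_i$. Let $O_i$ record $(r_k,\ell_k)$ for every $k$ with $\ell_k>i$. Let $H=\{k:\ell_k\le i\}$; this set is independent of $\xi$. Put
\[
m_B=\E[\xi_B\mid O_i,\xi_{-B}],\qquad\zeta_B=\xi_B-m_B,
\]
where $\xi_{-B}$ denotes all the other signs.

Given $H$ and $\xi$, the recorded pairs are i.i.d. Flipping $\xi_B$ changes their law only on the label $\infty$, whose conditional probability at $x$ changes by $\varepsilon_i|\phi_B(x)|$. Write $\mathrm{Hel}^2(q,q')=\sum(\sqrt q-\sqrt{q'})^2$. The two laws of one pair satisfy $\mathrm{Hel}^2\le\varepsilon_i^2p_i=c^2/N$. This quantity is subadditive over products, so the two laws $q_\pm$ of $O_i$ satisfy $\mathrm{Hel}^2(q_+,q_-)\le c^2$. Therefore
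\[
\E[m_B^2\mid H,\xi_{-B}]=\sum\frac{(q_+-q_-)^2}{2(q_++q_-)}\le c^2,\qquad\text{so}\qquad\E[\zeta_B\xi_B\mid H]\ge\frac12 .
\]

\paragraph{The batch is correlated with the signs.}
Let $z=\Pr[\ell_1\le i]$. Then
\[
\E\Big[\sum_{k:\ell_k=i}\psi_B(r_k)\,\Big|\,O_i,\xi\Big]=\frac{|H|\varepsilon_i}z\Big(\E_\A\psi_B+\frac12\sum_{B'\in\mathcal B_i}\xi_{B'}\E_\A[\psi_B\phi_{B'}]\Big).
\]
Multiply by $\zeta_B$ and take expectations. Only the term $B'=B$ survives, and the result is at least $N\varepsilon_i\Var_\A(\psi_B)/(4r_B)\ge2^{-17}c\,\sigma_ir_B$. So the $8$-Lipschitz function $f_i=\sum_{B\in\mathcal B_i}\zeta_B\psi_B$ satisfies
\begin{equation}\label{eq:gain}
\E\sum_{k:\ell_k=i}f_i(r_k)\ge2^{-17}c\,\Gamma_i .
\end{equation}

\paragraph{The free servers are not.}
Let $y_{ks}$ be the fraction of request $k$ assigned to server $s$. All capacity is eventually used, so the free capacity of $s$ just before batch $i$ is $\sum_{k:\ell_k\le i}y_{ks}$. It is a function of $O_i$ and the algorithm's random bits, and hence is uncorrelated with each $\zeta_B$, $B\in\mathcal B_i$. Summing over $i$,
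\begin{equation}\label{eq:zero}
\E\sum_{k:\ell_k<\infty}\sum_sy_{ks}\sum_{i\in I,\,i\ge\ell_k}f_i(s)=0 .
\end{equation}
By~\eqref{eq:rad} and~\eqref{eq:decay}, $\sum_{i\in I,\,i>\ell}|f_i(s)|\le2\cdot\frac43\cdot\frac17\rho_{\ell+g}(s)\le\rho_{\ell+g}(s)$. This sum is empty if $\ell+g>L$. Hence, for a request at $x$ with label $\ell$,
\[
\sum_{i\in I,\,i\ge\ell}f_i(s)\ge f_\ell(x)-9d(x,s)-\rho_{\ell+g}(x)\,\mathbf 1[\ell+g\le L].
\]
Averaged over $\xi$, a request with label $\ell$ has law $\A$, and $N\varepsilon_\ell\,\E_\A\rho_{\ell+g}=c\,4^{-g}a_{\ell+g}$. Substituting into~\eqref{eq:zero} and using~\eqref{eq:gain},
\[
9\,\E[\cost]\ge2^{-17}c\sum_{i\in I}\Gamma_i-c\,4^{-g}\sum_{i\in I}a_i .
\]
Now choose $I$ uniformly at random. Then $9g\,\E[\cost]\ge c(2^{-17}\Gamma-4^{-g}\Lambda)$. By Lemma~\ref{lem:gamma}, a large enough constant $g$ gives $\Lambda\lesssim\E[\cost]+W_N$. Since $W_N\le2\,\E[\opt(R,S)]\le2\,\E[\cost]$, the theorem follows.
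\end{proof}

\section{The Competitive Ratio}
\begin{theorem}\label{thm:gap}
For every $\A$ we have $\Lambda_N(\A)\lesssim W_N\log^{2/3}N$. If $X$ is a subset of a Euclidean space, then $\Lambda_N(\A)\lesssim W_N\sqrt{\log N}$.
\end{theorem}

\begin{corollary}\label{cor:ratio}
Under correct advice, the algorithm of Theorem~\ref{thm:upper} is $O(\log^{2/3}N)$-competitive, and $O(\sqrt{\log N})$-competitive in Euclidean spaces. For the uniform distribution on the $N\times N$ grid in $[0,1]^2$ and suitable servers, every randomized fractional algorithm has ratio $\Omega(\sqrt{\log N})$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:gap}. On the grid, $\rho_i=\Theta(\sqrt{p_i})$ for $i\le L$, so $\Lambda=\Theta(\sqrt N\log N)$. Two uniform $N$-samples in the square have expected matching cost $O(\sqrt{N\log N})$~\cite{AKT84}, and rounding to the grid adds $O(1)$. So some $S$ has $\E[\opt(R,S)]\le W_N\lesssim\sqrt{N\log N}$. Apply Theorem~\ref{thm:lower}.
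\end{proof}

\subsection{Random Test Functions}
Let $x_1,\dots,x_N$ be a sample from $\A$, and let $\chi_1,\dots,\chi_N$ be independent uniform signs. Taking the supremum over $1$-Lipschitz functions with $|f|\le\rho_0$, we have
\begin{equation}\label{eq:sym}
\E\sup_f\sum_k\chi_kf(x_k)\le W_N+\sqrt N\,\E_\A\rho_0\lesssim W_N .
\end{equation}
To see this, write $f=(f-\E_\A f)+\E_\A f$. In the first part, replace $\E_\A f$ by $f(x'_k)$ for an independent sample, using Jensen's inequality. The second part is $O(a_0)$, which Lemma~\ref{lem:gamma} bounds.

We prune the balls of Section~\ref{sec:balls}, writing $\sigma_B=\sigma_i$ for $B\in\mathcal B_i$. There are $O(N)$ balls. First discard the $O(\log L)$ levels with $\sigma_i^2<C_1L$, for a large constant $C_1$. Next discard the balls with $r_B<\E_\A[\rho_0]/N^2$, whose total weight $\sum\sigma_Br_B$ is $O(a_0)$. Finally, keep only the residue class of levels modulo $3$ of largest weight. Call the remaining family $\mathcal B$. By Lemma~\ref{lem:gamma},
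\begin{equation}\label{eq:prune}
\Lambda\lesssim\sum_{B\in\mathcal B}\sigma_Br_B+W_N\log L .
\end{equation}
By~\eqref{eq:rad} and the mass of the cores, $r_B\lesssim N\,\E_\A\rho_0$. So all radii are within a factor $O(N^3)$ of each other. By~\eqref{eq:decay}, the balls containing a given point form a \emph{chain} whose radii decrease by factors of at least $4$.

By the Chernoff bound, with probability at least $1/2$ every $B\in\mathcal B$ contains at most $2\sigma_B^2$ sample points, and its core contains at least $2^{-13}\sigma_B^2$. Fix such a sample, and define
\[
Z_B=\frac1{r_B\sigma_B}\sum_k\chi_k\psi_B(x_k).
\]
For balls at levels $i$ and $i'$, we have $|\E Z_BZ_{B'}|\le2\cdot4^{-|i-i'|}$. Hence, along a chain,
\begin{equation}\label{eq:subg}
\textstyle\sum_Bc_BZ_B\text{ is a Rademacher sum of variance }O\big(\sum_Bc_B^2\big),
\end{equation}
and in particular is subgaussian. With probability $0.99$,
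\begin{equation}\label{eq:maxZ}
\max_B|Z_B|\lesssim\sqrt L .
\end{equation}
If $x\notin B$, then $\psi_B(y)\le\min\{r_B,4d(x,y)^2/r_B\}$. Summing along the chain of $y$, we find that under~\eqref{eq:maxZ}
\begin{equation}\label{eq:fringe}
\sum_{B\not\ni x}|Z_B|\psi_B(y)\lesssim\sqrt L\,d(x,y).
\end{equation}

\begin{lemma}\label{lem:test}
Let $\tilde\psi_B\ge0$ be functions on the sample, possibly random but independent of $\chi$, with $\tilde\psi_B\ge r_B/4$ on the core of $B$. Put $F=\sum_BZ_B\tilde\psi_B$. Suppose that each sample point $x$ lying in some core satisfies, with probability at least $0.9$,
\[
|F(x)|\le T\rho_0(x)\qquad\text{and}\qquad|F(x)-F(x_l)|\le T\,d(x,x_l)\ \text{ for all }l .
\]
Then $\sum_B\sigma_Br_B\lesssim T\,\E_\chi\sup_f\sum_k\chi_kf(x_k)$.
\end{lemma}
\begin{proof}
Let $f(y)$ be $\min_l\{F(x_l)/T+d(y,x_l)\}$, clipped to $[-\rho_0(y),\rho_0(y)]$. It is $1$-Lipschitz and nondecreasing in every $\chi_k$. So the change in $f(x_k)$ when $\chi_k$ goes from $-1$ to $1$ is always nonnegative, and $\E[\chi_kf(x_k)]$ is half of its mean.

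Let $x_k$ lie in a core. With probability at least $0.8$, the hypothesis holds at $x_k$ for both values of $\chi_k$. Then $f(x_k)=F(x_k)/T$ for both values, and the change equals $\frac2T\sum_B\psi_B(x_k)\tilde\psi_B(x_k)/(r_B\sigma_B)$. Each core containing $x_k$ contributes $\Omega(r_B/(T\sigma_B))$ to this sum. Summing over $k$ proves the lemma.
\end{proof}

By~\eqref{eq:sym} and~\eqref{eq:prune}, it remains to verify the hypothesis with $T=O(\sqrt L)$ in the Euclidean case, and with $T=O(L^{2/3})$ in general.

\subsection{Euclidean Spaces}
Take $\tilde\psi_B=\psi_B$. Under~\eqref{eq:maxZ}, the bound $|F(x)|\lesssim\sqrt L\rho_0(x)$ follows from~\eqref{eq:rad}. Let $B_1,B_2,\dots$ be the chain of $x$, by decreasing radius. The gradient of $\psi_B$ is $(8/r_B)$-Lipschitz.

Fix $y$. Use Taylor's theorem for the balls of the chain with $r_B>\|x-y\|$, the bound $\psi_B\le r_B$ for the rest of the chain, and~\eqref{eq:fringe} for all other balls. This gives
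\[
|F(y)-F(x)|\lesssim\|x-y\|\Big(\sqrt L+\max_t\Big\|\sum_{u\le t}Z_{B_u}\nabla\psi_{B_u}(x)\Big\|\Big).
\]
A sum over $n$ consecutive indices is a vector-valued Rademacher sum with second moment $O(n)$, by~\eqref{eq:subg} applied to each coordinate. Its fourth moment is therefore $O(n^2)$. So the maximum over the dyadic intervals of length $2^u$ has $L^4$-norm $O((L/2^u)^{1/4}2^{u/2})$. Every prefix is a union of dyadic intervals of distinct lengths, and these norms sum to $O(\sqrt L)$. By Markov's inequality, $T=O(\sqrt L)$ suffices.

\subsection{General Metric Spaces}
Let $m=\lceil L^{2/3}\rceil$ and $\gamma=L/m$. Draw $\theta$ uniformly from $[0,m)$, and put $u_t=2^{\theta+tm}$ and $s_t=u_t/L^2$. \emph{Group} $t$ consists of the balls with $r_B\in[u_t,u_{t+1})$. There are $O(\gamma)$ nonempty groups, and a chain has at most $m$ balls in each. For sample points $x$ and $z$, counted with multiplicity, define
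\[
H_s(x)=\sum_ze^{-d(x,z)/s}\in[1,N],\qquad P_t(x,z)=\frac{e^{-d(x,z)/s_t}}{H_{s_t}(x)},\qquad G_t(x)=\ln\frac{H_{2s_t}(x)}{H_{s_t}(x)} .
\]
Under $P_t(x,\cdot)$, the variable $e^{d(x,z)/(2s_t)}$ has mean $e^{G_t(x)}$. So $d(x,z)$ has $q$th norm $O(s_t(q+G_t(x)))$, and mean at most $2s_tG_t(x)\le2s_t\ln N\le u_t/8$. We also have
\begin{equation}\label{eq:kernel}
e^{-2d(x,y)/s_t}\le\frac{P_t(y,z)}{P_t(x,z)}\le e^{2d(x,y)/s_t},\qquad G_t(y)\le G_t(x)+\frac{3d(x,y)}{2s_t}.
\end{equation}
For $B$ in group $t$, take $\tilde\psi_B=P_t\psi_B$. The bound on the mean displacement gives $\tilde\psi_B\ge r_B/4$ on the core. Let $F_t$ be the sum of $Z_B\psi_B$ over group $t$, so that $F=\sum_tP_tF_t$.

Fix a sample point $x$ in a core. Write $G_t=G_t(x)$ and $\Phi_t(z)=F_t(z)-F_t(x)$. Let $\|\cdot\|_q$ denote the $q$th norm under $P_t(x,\cdot)$, and put
\[
Y_t=\sup_{q\in\{3,4,\dots\}}\frac{\|\Phi_t\|_q}{\sqrt{qm}\;s_t(q+G_t)} .
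\]
By~\eqref{eq:subg}, applied to the chains of $x$ and $z$, each $\Phi_t(z)$ is subgaussian with variance $O(m\,d(x,z)^2)$. So the $q$th ratio has $q$th moment at most $C^q$, for a universal constant $C$. A union bound over $q$ gives $\E_\chi Y_t^2=O(1)$. Since $H_s(x)$ is increasing in $s$, telescoping gives $\E_\theta\sum_tG_t\le(\ln N)/m\lesssim\gamma$.

Next, consider the sum of $|Z_B|$ over the balls of group $t$ that contain $x$. It is a maximum of at most $2^m$ subgaussian variables of variance $O(m)$. Hence it is $O(m)$ for all groups at once, with probability $0.99$. Together with~\eqref{eq:fringe} and Markov's inequality, this shows that with probability at least $0.9$ we have~\eqref{eq:maxZ} as well as
\[
\sum_tG_t\lesssim\gamma,\qquad\sum_tY_t^2\lesssim\gamma,\qquad\sum_tY_t(1+G_t)\lesssim\gamma,\qquad|\Phi_t(z)|\lesssim m\,d(x,z)\ \text{ for all }t,z .
\]

Assume these bounds. Let $y$ be a sample point and $\delta=d(x,y)$. We bound $|P_tF_t(y)-P_tF_t(x)|=|P_t\Phi_t(y)-P_t\Phi_t(x)|$ in four ranges.
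\begin{itemize}
\item If $\delta\le s_t$, then by~\eqref{eq:kernel} it is $O(\delta/s_t)\|\Phi_t\|_1\lesssim\delta\sqrt m\,Y_t(1+G_t)$. These terms sum to $O(\delta\gamma\sqrt m)$.
\item If $s_t<\delta\le\gamma s_t$, take $q=\lceil3\delta/s_t\rceil$. By Jensen's inequality and~\eqref{eq:kernel}, it is at most $(e+1)\|\Phi_t\|_q\lesssim\delta\sqrt m\,Y_t(\sqrt\gamma+G_t)\lesssim\delta\gamma\sqrt m$.
\item If $\gamma s_t<\delta\le u_{t+1}$, then by~\eqref{eq:kernel} the mean of $d(x,z)$ under either $P_t(x,\cdot)$ or $P_t(y,\cdot)$ is at most $4\delta+2s_tG_t\lesssim\delta$. So the term is $O(m\delta)$.
\item If $\delta>u_{t+1}$, it is $O(\sqrt L\,u_{t+1})$ by~\eqref{eq:maxZ}. These terms sum to $O(\sqrt L\,\delta)$.
\end{itemize}
Only $O(1)$ groups fall in the two middle ranges. Hence $|F(y)-F(x)|\lesssim(\gamma\sqrt m+m)\delta\lesssim L^{2/3}\delta$.

Finally, we bound $|F(x)|$. By~\eqref{eq:rad}, $|F_t(z)|\lesssim\sqrt L\min\{u_{t+1},\rho_0(z)\}$. So the groups with $u_t\le\rho_0(x)$ contribute $O(\sqrt L\rho_0(x))$ in total. In any other group, all balls are at distance at least $6u_t=6L^2s_t$ from $x$, and so have total $P_t(x,\cdot)$-weight at most $Ne^{-6L^2}$. Their radii are $O(N^3\rho_0(x))$, because $x$ lies in a ball of $\mathcal B$. Their contribution is therefore $O(\rho_0(x))$. Thus $T=O(L^{2/3})$ suffices, which completes the proof of Theorem~\ref{thm:gap}. \qed

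\section{Conclusion and Future Directions}
We characterized, up to a constant and for every instance, the cost of online metric matching with correct distributional advice and adversarial order. The optimal algorithm also degrades smoothly with the Wasserstein error of the advice. Three questions remain.

\paragraph{The Exponent in General Metrics.} Our algorithm has the optimal ratio on every instance, up to a constant. However, we only know that the worst case of this ratio lies between $\sqrt{\log N}$ and $\log^{2/3}N$. Closing the gap is now a purely offline question about $\Lambda_N(\A)/W_N$.

\paragraph{The Price of Misspecification.} The polylogarithmic factor in Theorem~\ref{thm:upper} has a large exponent, which we did not optimize. The lower bound is $\Omega(\log N)$. Can the factor be brought down to the best advice-free ratio?

\paragraph{Adaptive Orders.} Our analysis needs the order to be independent of the algorithm's random bits. We leave open whether Theorem~\ref{thm:upper} holds for a deterministic algorithm.

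\begin{thebibliography}{GGPW19}\small
\bibitem[ACE+23]{ACE23} A. Antoniadis, C. Coester, M. Eli\'a\v{s}, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. \emph{ACM Trans. Algorithms}, 2023.
\bibitem[AKT84]{AKT84} M. Ajtai, J. Koml\'os, G. Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 1984.
\bibitem[Ali26]{Ali26} Z. Ali. The price of near-perfect consistency in online metric matching with predictions. arXiv:2608.08653.
\bibitem[Bar96]{Bar96} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \emph{FOCS}, 1996.
\bibitem[BBGN14]{BBGN14} N. Bansal, N. Buchbinder, A. Gupta, J. Naor. A randomized $O(\log^2k)$-competitive algorithm for metric bipartite matching. \emph{Algorithmica}, 2014.
\bibitem[Boe25]{Boe25} M. Boedihardjo. Optimality of empirical measures as quantizers. arXiv:2508.02615.
\bibitem[CCM25]{CCM25} C. Canonne, K. Chen, J. Mestre. With a little help from my friends: Exploiting probability distribution advice in algorithm design. arXiv preprint, May 2025.
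\bibitem[Dud69]{Dud69} R. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 1969.
\bibitem[FG15]{FG15} N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 2015.
\bibitem[FK26]{FK26} C. Fan, M. Kang. Constant competitive ratios for stochastic online metric matching. arXiv:2611.40856.
\bibitem[FMV26]{FMV26} J. Fakcharoenphol, P. Manurangsi, P. Vajanopath. $O(1)$-competitive stochastic online metric matching in general metrics. arXiv:2611.39159.
\bibitem[GGPW19]{GGPW19} A. Gupta, G. Guruganesh, B. Peng, D. Wajc. Stochastic online metric matching. \emph{ICALP}, 2019.
\bibitem[GL12]{GL12} A. Gupta, K. Lewi. The online metric matching problem for doubling metrics. \emph{ICALP}, 2012.
\bibitem[GRV26]{GRV26} P. Gor, S. Roy, K. Varadarajan. Near-optimal online metric matching on $\Delta$-ary HSTs. arXiv:2609.25292.
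\bibitem[Har26]{Har26} T. Harada. Online metric matching with unknown i.i.d. arrivals. arXiv:2611.04275.
\bibitem[JLS86]{JLS86} W. Johnson, J. Lindenstrauss, G. Schechtman. Extensions of Lipschitz maps into Banach spaces. \emph{Israel J. Math.}, 1986.
\bibitem[Kan25]{Kan25} Y. Kanoria. Dynamic spatial matching. \emph{Ann. Appl. Probab.}, 2025.
\bibitem[KMV94]{KMV94} S. Khuller, S. Mitchell, V. Vazirani. On-line algorithms for weighted bipartite matching and stable marriages. \emph{Theoret. Comput. Sci.}, 1994.
\bibitem[KP93]{KP93} B. Kalyanasundaram, K. Pruhs. Online weighted matching. \emph{J. Algorithms}, 1993.
\bibitem[KV05]{KV05} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 2005.
\bibitem[LVY26]{LVY26} Y. Li, E. Vitercik, M. Yang. Smoothed analysis of online metric matching with a single sample: Beyond metric distortion. \emph{ITCS}, 2026.
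\bibitem[MNP06]{MNP06} A. Meyerson, A. Nanavati, L. Poplawski. Randomized online algorithms for minimum metric bipartite matching. \emph{SODA}, 2006.
\bibitem[MP03]{MP03} R. Mettu, C. G. Plaxton. The online median problem. \emph{SIAM J. Comput.}, 2003.
\bibitem[Opt26]{Line26} Optimal online metric matching on the line. arXiv:2612.47451.
\bibitem[PS23]{PS23} E. Peserico, M. Scquizzato. Matching on the line admits no $o(\sqrt{\log n})$-competitive algorithm. \emph{ACM Trans. Algorithms}, 2023.
\bibitem[Rag16]{Rag16} S. Raghvendra. A robust and optimal online algorithm for minimum metric bipartite matching. \emph{APPROX}, 2016.
\bibitem[WB19]{WB19} J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 2019.
\bibitem[Yu97]{Yu97} B. Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}, 1997.
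\bibitem[YY26a]{YY26a} M. Yang, S. H. Yu. Online metric matching: Beyond the worst case. \emph{Operations Research}, 2026.
\bibitem[YY26b]{YY26b} M. Yang, S. H. Yu. A sharp finite-sample matching inequality with applications to stochastic online metric matching. arXiv:2612.45832.
\end{thebibliography}

\appendix
\section{A Hardness Result for Imperfect Advice}\label{app}
We adapt the uniform-metric lower bound of~\cite{MNP06,CCM25} to sampled requests. It shows that the factor multiplying $N\,W_1(\A,\D)$ in Theorem~\ref{thm:upper} must be $\Omega(\log N)$. Since the advice below is fixed, it also shows that every advice-free algorithm has ratio $\Omega(\log N)$.

\begin{theorem}\label{thm:noadvice}
Let $K=m^2$ and $N=mK$. There are a Euclidean metric space, servers $S$ and advice $\A$ with the following property. For every randomized fractional algorithm, some distribution $\D$ and ordering rule satisfy
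\[
\E[\opt(R,S)]+\Lambda_N(\A)+N\,W_1(\A,\D)=O(K)\qquad\text{and}\qquad\E[\cost]=\Omega(K\log N).
\]
\end{theorem}
\begin{proof}
Take points $0,1,\dots,m$ at mutual distance $1$. Place $K$ servers at each of $1,\dots,m$, and let $\A$ be uniform on these $m$ points. Then $\Lambda_N(\A)=O(\sqrt{Nm})=O(K)$.

Let $z_1,\dots,z_m$ be a uniformly random permutation of $1,\dots,m$, and let $\D$ be uniform on $\{0,z_1,\dots,z_{m-1}\}$. For every permutation, $N\,W_1(\A,\D)=K$ and $\E[\opt(R,S)]\le K+m\sqrt K=2K$. Release the requests at $0$, then those at $z_1$, and so on. Each batch has mean size $K$.

Consider the moment before the batch at $z_{m-t+1}$, where $2\le t\le m$. In expectation $K(m-t+1)$ requests have arrived, while $z_1,\dots,z_{m-t}$ hold only $K(m-t)$ servers. So the other $t$ server locations have expected used capacity at least $K$. Given the past, $z_{m-t+1}$ is uniform among them. The batch costs at least its size minus the free capacity at its location, which is at least $K/t$ in expectation. Summing over $t$ gives $\Omega(K\log m)$, and some permutation attains this average.
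\end{proof}
\end{document}
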